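# When Support is Not Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gheorghiu has shown that support in a fixed base, in Sandqvist's semantics for intuitionistic propositional logic, coincides with proof-search. His bases are finite logic programs in which implications and quantifiers over atoms may be nested without limit. We study two restrictions of this class. Suppose first that the bases are the disjunction-free programs of level (implicational depth) at most $\ell$, where $\ell\ge3$. Then support is search for formulae whose encodings have level at most $\ell+1$, but there is a base in which support at level $\ell+2$ is $\Pi^0_2$-complete. Suppose instead that the bases are the finite sets of rule schemas, of any level. Then a formula is supported exactly when its search succeeds over every finite stock of atoms containing those of the query, and there is a base in which support is $\Pi^0_1$-complete. In neither case is support recursively enumerable, so no other effective encoding or search procedure can restore the correspondence.

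## 1. Introduction

A base-extension semantics has two ingredients: clauses for the connectives, and a class of bases over which the clauses quantify. In Sandqvist's semantics for intuitionistic logic [12], a base supports $\varphi\to\psi$ when every extension that supports $\varphi$ supports $\psi$. What a base supports may therefore depend on which extensions are admitted. This paper concerns the computational side of that dependence.

Gheorghiu [4, 5] takes the bases to be finite hereditary Harrop programs [7] with a quantifier over atoms. He assigns to each formula $\varphi$ a goal $[\![\varphi]\!]$ and proves that
$$\Vdash_{\mathcal B}\varphi\quad\text{iff}\quad\mathcal B\vdash[\![\varphi]\!],$$
where $\vdash$ is success of proof-search. His class is generous in two respects. Its rules may have any finite *level*, or depth of nested hypotheses, whereas Sandqvist's have level at most two. And its quantifier, introduced in order to express rule schemas, may occur anywhere in a rule, whereas a schema needs it only at the front. Does the theorem survive if the level is bounded, or if bases consist only of schemas?

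One might expect that it does. Rules of high level can ordinarily be flattened by naming their parts with fresh atoms. This device drives Sandqvist's completeness proof and the earlier local theorem of Gheorghiu and Pym [6], and it uses only schemas of level two.

But a schema governs fresh atoms too, and it may prevent them from serving as names. Consider the base whose only rule is Peirce's law for atoms,
$$\forall X\,\forall Y\,\big(((X\supset Y)\supset X)\supset X\big).$$
If extensions must be schematic, this base supports $\neg\neg a\to a$. The search for $[\![\neg\neg a\to a]\!]$ nevertheless fails (Example 5.2).

We show that the discrepancy cannot be repaired. Throughout, programs are free of goal disjunction, and the level of a formula is that of its encoding.

- **Bounded level.** Let $\ell\ge3$, and admit the programs of level at most $\ell$. Support is search for formulae of level at most $\ell+1$ (Proposition 3.3). At level $\ell+2$, support in one fixed base is $\Pi^0_2$-complete, even without $\lor$ and $\bot$ (Theorem 4.1).
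- **Schemas.** Admit the finite sets of schemas. Support is then success of the search over every finite stock of atoms containing those of the query (Theorem 5.1). In one fixed base it is $\Pi^0_1$-complete (Theorem 5.3).

Two lines of earlier work come close. Derivability in atomic polymorphism [3], which is the relation $\vdash$, is undecidable, as shown by Protin [11] and by Pistone and Tranchini [10]. It is still recursively enumerable, so their result is no obstacle to search. Olkhovikov and Schroeder-Heister [8, 9] have shown that at every level there are connectives whose rules cannot be flattened. We need more than such a failure of equivalence. We must control *every* base of low level that derives a given formula, whatever new atoms and stronger commitments it contains.

The main step is accordingly the construction of a formula $\theta$, one level too high to be added to a base, which expresses a finiteness condition (Lemma 4.4). The lower bound follows by a coding of machines in the manner of Büchi and Trakhtenbrot [1, 2, 14].

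### Organisation

Section 2 recalls clausal programs and prepares the coding. Section 3 defines support over a class of bases and records the cases that Gheorghiu's argument still covers. Section 4 proves the main theorem, on bounded level, and Section 5 treats schemas. Section 6 discusses the results and their limits.

## 2. Clausal Programs and Their Models

Fix an infinite, effectively listed set $\mathrm{At}$ of atoms. The *clauses* are generated by
$$F::=A\mid X\mid F\supset F\mid F\cap F\mid\forall X\,F,$$
where $A$ is an atom and $X$ a variable. These are the neutral formulae of [4], and they serve also as goals. We omit goal disjunction, which occurs neither in atomic rules nor in the encoding. The sign $\cap$ binds more tightly than $\supset$, and $F\equiv G$ abbreviates $(F\supset G)\cap(G\supset F)$. A *program* is a finite set of closed clauses.

**Definition 2.1** (Level, schema). Atoms and variables have level $0$, and
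$$\operatorname{lev}(F\cap G)=\max(\operatorname{lev}F,\operatorname{lev}G),\qquad\operatorname{lev}(\forall X\,F)=\operatorname{lev}F,$$
$$\operatorname{lev}(F\supset G)=\max(\operatorname{lev}F+1,\operatorname{lev}G).$$
The level of a program is the greatest level of its clauses. A *schema* is a closed clause $\forall X_1\cdots\forall X_n\,F$ with $n\ge0$ and $F$ quantifier-free.

**Definition 2.2** (Search). The *elaboration* $[P]$ of a program $P$ is its closure under the following steps, none of which raises the level:
$$D_1\cap D_2\mapsto D_i,\qquad\forall X\,D\mapsto D[A/X],\qquad G\supset(D_1\cap D_2)\mapsto G\supset D_i,$$
$$G\supset(G'\supset D)\mapsto G\cap G'\supset D,\qquad G\supset\forall X\,D\mapsto G\supset D[A/X].$$
The relation $\vdash$ is generated by five rules.

| Rule | Conclusion | Condition |
|---|---|---|
| Fact | $P\vdash A$ | $A\in[P]$ |
| Backchain | $P\vdash A$ | $G\supset A\in[P]$ and $P\vdash G$ |
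| And | $P\vdash G_1\cap G_2$ | $P\vdash G_1$ and $P\vdash G_2$ |
| Augment | $P\vdash D\supset G$ | $P,D\vdash G$ |
| Generic | $P\vdash\forall X\,G$ | $P\vdash G[A/X]$, with $A$ fresh for $P$ and $G$ |

**Proposition 2.3** ([4, Lemmas 2.12–2.14, 4.6, 4.8]).

1. *If $P\vdash G$ and $\sigma$ maps atoms to atoms, then $P\sigma\vdash G\sigma$, by a derivation of the same height.*
2. *If $P\vdash G$ and $P\subseteq Q$, then $Q\vdash G$.*
3. *And and Augment are invertible, and $P\vdash\forall X\,G$ iff $P\vdash G[A/X]$ for every atom $A$.*
4. *$P,F\vdash F$. If $P\vdash F$ and $Q,F\vdash G$, then $P,Q\vdash G$.*

We may thus reason in intuitionistic natural deduction, instantiating quantifiers at atoms, and we may replace provable equivalents.

A *model* is a Kripke model with a valuation on all of $\mathrm{At}$. In it, $\forall X\,F$ holds at a world when every $F[A/X]$ does. Search is sound for models, by induction on the height of derivations, with renaming in the case of Generic. On quantifier-free clauses, therefore, $\vdash$ is ordinary intuitionistic derivability, which is decidable and complete for models.

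### Finite stocks of atoms

Let $T$ be a finite non-empty set of atoms. The following schema of level three says that every atom is equivalent to a member of $T$:
$$\mathrm{Dom}_T:=\forall X\,\forall Z\,\Big(\bigcap_{t\in T}\big((X\equiv t)\supset Z\big)\supset Z\Big).$$
Write $F^T$ for the result of expanding every quantifier in $F$ as a conjunction over $T$. It is quantifier-free and has the same level as $F$.

**Lemma 2.4** (Cases).

1. *If $P\vdash\mathrm{Dom}_T$, and $P,A\equiv t\vdash G$ for every $t\in T$, then $P\vdash G$.*
2. *If $P\vdash\mathrm{Dom}_T$, then $P\vdash F\equiv F^T$ for every closed $F$.*
3. *If $T$ contains the atoms of $P$ and $G$, then $P,\mathrm{Dom}_T\vdash G$ iff $P^T\vdash G^T$.*

*Proof.* (1) This is the instantiation overflow of Ferreira and Ferreira [3]. Argue by induction on the size of $G$, for all $P$ at once. If $G$ is an atom, instantiate $X$ at $A$ and $Z$ at $G$. Otherwise invert each hypothesis, using a common fresh atom if $G$ is universal, apply the induction hypothesis, and reapply the rule.

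(2) By replacement, $\bigcap_{t'\in T}F[t'/X]$ and $A\equiv t$ together derive $F[A/X]$. Part (1) then gives $P\vdash(\forall X\,F)\equiv\bigcap_{t\in T}F[t/X]$. The claim follows by induction on size.

(3) From right to left, use (2). Conversely, take a countermodel to $P^T\vdash G^T$, and give each atom outside $T$ the extension of some fixed member of $T$. Then $\mathrm{Dom}_T$ holds everywhere, and so does each $F\equiv F^T$. The model therefore refutes $P,\mathrm{Dom}_T\vdash G$. ∎

### Constraints

Fix an atom $r$. A set of closed clauses is *consistent* if no finite subset derives $r$. Every consistent set has a maximal consistent extension, which we call a *completion*. A completion $\Theta$ is closed under $\vdash$, and $F\notin\Theta$ implies $F\supset r\in\Theta$. A model is *pointed* if it has a root at which no atom holds, and $r$ holds at every other world.

The *constraint* $F_1,\dots,F_m\Rightarrow G_1,\dots,G_n$ is the universal closure of
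$$F_1\cap\dots\cap F_m\cap(G_1\supset r)\cap\dots\cap(G_n\supset r)\supset r.$$
Its *classical reading* is that, for every assignment of atoms to the variables, if all the $F_i$ are true then some $G_j$ is true. Two facts follow from the definitions.

- If a completion $\Theta$ contains the constraint, the classical reading holds with "true" meaning "in $\Theta$".
- A pointed model satisfies the constraint iff the classical reading holds with "true" meaning "true at the root".

Call a quantifier-free clause of level at most one a *test*. By conjunctive normal form, any universally quantified Boolean combination of tests can be imposed by finitely many constraints. These are schemas of level at most three.

### Machines

Representing first-order relations by implications between atoms is a standard technique [10, 13]. We need a version that uses only tests.

Let $M$ be a deterministic Turing machine with a one-way infinite tape. Its run on an input is recorded by a *diagram* $\pi:\mathbb N^2\to\Gamma$, where $\pi(i,j)$ describes cell $i$ at time $j$. Row $0$ consists of an end marker $\triangleright$, a symbol $\star$ for the initial state, the input, and then blanks $\square$. Column $0$ is constantly $\triangleright$. There is a function $\delta$, depending only on $M$, with
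$$\pi(i+1,j+1)=\delta\big(\pi(i,j),\pi(i+1,j),\pi(i+2,j)\big).$$
The machine halts iff a halting symbol occurs in $\pi$.

Let $R$ range over the relation names $\mathrm{Eq}$, $\mathrm{Sc}$, $\mathrm{Gt}$ and $\mathrm{Sym}_\alpha$ for $\alpha\in\Gamma$. Take atoms $o,z_1,\dots,z_4$, an atom $z_R$ for each $R$, and atoms $u_i,v_i$ for $i\in\mathbb N$. These, $r$, and the atoms fixed in later sections are all distinct. Define the tests
$$\begin{aligned}\mathrm{Col}(X)&:=(z_1\supset X)\cap(z_2\supset X)\cap(z_3\cap X\supset o),\\ \mathrm{Row}(Y)&:=(z_3\supset Y)\cap(z_4\supset Y)\cap(z_1\cap Y\supset o),\\ R(X,Y)&:=\mathrm{Col}(X)\cap\mathrm{Row}(Y)\cap(z_R\cap X\supset Y).\end{aligned}$$

**Lemma 2.5** (Realisation). *Let $I\subseteq\mathbb N$, and let a relation $R\subseteq I^2$ be given for each name $R$. There is a pointed model at whose root $\mathrm{Col}$ is true just of the $u_i$ with $i\in I$, $\mathrm{Row}$ just of the $v_j$ with $j\in I$, and $R(u_i,v_j)$ is true iff $(i,j)\in R$. This remains so if further worlds, at which no $z$-atom holds, are added above the root and incomparably with its other successors.*

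*Proof.* Place maximal worlds above the root. Besides $r$, the atoms true at them are as follows:

- for $k=1,2$, a world with $z_k$ and all $u_i$, $i\in I$;
- for $k=3,4$, a world with $z_k$ and all $v_j$, $j\in I$;
- for each $R$ and $i\in I$, a world with $z_R$, $u_i$, and the $v_j$ such that $(i,j)\in R$.

The first two conjuncts of $\mathrm{Col}$ leave only $r$ and the $u_i$, and the third excludes just $r$. The case of $\mathrm{Row}$ is symmetric. The clause $z_R\cap u_i\supset v_j$ is decided at the one world where $z_R$ and $u_i$ both hold. Finally, every implication involved has a $z$-atom in its antecedent. ∎

Say that a column $X'$ *follows* $X$ if $\mathrm{Eq}(X,Z)$ and $\mathrm{Sc}(X',Z)$ for some $Z$. Say that a row $Y'$ *follows* $Y$ if $\mathrm{Sc}(Z,Y)$ and $\mathrm{Eq}(Z,Y')$ for some $Z$. These notions will occur only in hypotheses, so the conditions below are universal. Let $\mathrm{Grid}_M$ be the set of constraints imposing them.

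- **(M1)** If $\mathrm{Col}(X)$ and $\mathrm{Row}(Y)$, then $\mathrm{Sym}_\alpha(X,Y)$ for exactly one $\alpha$, written $\langle X,Y\rangle$, and this is not a halting symbol.
- **(M2)** If $\mathrm{Row}(Y)$, then $\mathrm{Sym}_\triangleright(u_0,Y)$.
- **(M3)** If the column $X'$ follows $X$, the column $X''$ follows $X'$, and the row $Y'$ follows $Y$, then $\langle X',Y'\rangle=\delta(\langle X,Y\rangle,\langle X',Y\rangle,\langle X'',Y\rangle)$.
- **(M4)** Let the column $X'$ follow $X$. If $\langle X,v_0\rangle=1$, then $\langle X',v_0\rangle\in\{1,\square\}$. If $\langle X,v_0\rangle=\square$, then $\langle X',v_0\rangle=\square$.

For a word $w=w_0\cdots w_k$ over $\Gamma$, define the closed test
$$\mathrm{In}_w:=\bigcap_{i\le k}\mathrm{Eq}(u_i,v_i)\ \cap\ \bigcap_{i<k}\mathrm{Sc}(u_{i+1},v_i)\ \cap\ \bigcap_{i\le k}\mathrm{Sym}_{w_i}(u_i,v_0).$$
Let $\Theta$ be a completion containing $\mathrm{Grid}_M$ and $\mathrm{In}_w$. A *chain* in $\Theta$ is an infinite sequence $x_0,y_0,x_1,y_1,\dots$ of atoms, not necessarily distinct, which begins $u_0,v_0,\dots,u_k,v_k$ and has every $\mathrm{Eq}(x_i,y_i)$ and $\mathrm{Sc}(x_{i+1},y_i)$ in $\Theta$.

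The *array* of a chain is $(i,j)\mapsto\langle x_i,y_j\rangle$. It contains no halting symbol, and its row $0$ begins with $w$ and obeys (M4). If that row is an initial configuration, then by (M2) and (M3) the array is the corresponding diagram of $M$.

## 3. Base-extension Semantics

We consider the class $\mathsf L_\ell$ of programs of level at most $\ell$, and the class $\mathsf S$ of programs consisting of schemas. Once a class is fixed, its members are the *bases*.

**Definition 3.1** (Support). With $\mathcal C$ ranging over the bases that include $\mathcal B$:

- $\Vdash_{\mathcal B}A$ iff $\mathcal B\vdash A$;
- $\Vdash_{\mathcal B}\bot$ iff $\Vdash_{\mathcal B}A$ for every atom $A$;
- $\Vdash_{\mathcal B}\varphi\land\psi$ iff $\Vdash_{\mathcal B}\varphi$ and $\Vdash_{\mathcal B}\psi$;
- $\Vdash_{\mathcal B}\varphi\to\psi$ iff, for every $\mathcal C$, $\Vdash_{\mathcal C}\varphi$ implies $\Vdash_{\mathcal C}\psi$;
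- $\Vdash_{\mathcal B}\varphi\lor\psi$ iff, for every $\mathcal C$ and every atom $A$, if $\Vdash_{\mathcal C}\varphi\to A$ and $\Vdash_{\mathcal C}\psi\to A$, then $\Vdash_{\mathcal C}A$.

These are Sandqvist's clauses [12]. We write $\Vdash^\ell$ and $\Vdash^{\mathsf S}$ to indicate the class. By induction on formulae, support is preserved under extension of the base.

**Definition 3.2** (Encoding [4]). Put $[\![A]\!]=A$ and $[\![\bot]\!]=\forall X\,X$, translate $\land$ and $\to$ by $\cap$ and $\supset$, and put
$$[\![\varphi\lor\psi]\!]=\forall X\,\big(([\![\varphi]\!]\supset X)\cap([\![\psi]\!]\supset X)\supset X\big).$$
The *level* of $\varphi$ is that of $[\![\varphi]\!]$. We identify a closed quantifier-free clause with the formula it encodes.

The next proposition is proved by Gheorghiu's argument [4, Theorem 4.2], with attention to the clauses that the argument adds to a base.

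**Proposition 3.3.** *The equivalence of $\Vdash_{\mathcal B}\varphi$ and $\mathcal B\vdash[\![\varphi]\!]$ holds*

1. *over $\mathsf L_\ell$, if $\varphi$ has level at most $\ell+1$;*
2. *over $\mathsf S$, if $\mathcal B\vdash\mathrm{Dom}_T$ for some $T$.*

*Proof.* Call $F$ *assumable* at $\mathcal B$ if $\mathcal B\vdash F\equiv F'$ for some $F'$ such that $\mathcal B\cup\{F'\}$ is a base. For such $F$, identity and cut give
$$\mathcal B\vdash F\supset G\quad\text{iff}\quad\text{every base }\mathcal C\supseteq\mathcal B\text{ that derives }F\text{ derives }G.\tag{$*$}$$
In case (1), every clause of level at most $\ell$ is assumable. In case (2), every clause is assumable at $\mathcal B$ and its extensions, by Lemma 2.4(2).

Argue by induction on $\varphi$, for all the bases concerned. Atoms, $\bot$ and $\land$ follow from Proposition 2.3(3). For $\varphi_1\to\varphi_2$, use the induction hypothesis and $(*)$ with $F=[\![\varphi_1]\!]$.

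For $\varphi_1\lor\varphi_2$, the same step shows that $\Vdash_{\mathcal C}\varphi_i\to A$ iff $\mathcal C\vdash[\![\varphi_i]\!]\supset A$. Put $F_A=([\![\varphi_1]\!]\supset A)\cap([\![\varphi_2]\!]\supset A)$. By $(*)$, the disjunction is supported iff $\mathcal B\vdash F_A\supset A$ for every $A$, that is, iff $\mathcal B\vdash[\![\varphi_1\lor\varphi_2]\!]$.

Every $F$ used has level less than that of $\varphi$, as case (1) requires. ∎

## 4. Bounded Level and the Main Theorem

The bound $\ell+1$ in Proposition 3.3 cannot be raised, with this encoding or any other computable one.

**Theorem 4.1.** *For every $\ell\ge3$ there is a base $\mathcal P_\ell\in\mathsf L_\ell$ such that*
$$\{\varphi:\operatorname{lev}\varphi\le\ell+2\ \text{ and }\ \Vdash^\ell_{\mathcal P_\ell}\varphi\}$$
*is $\Pi^0_2$-complete. Hardness holds already for formulae built from atoms by $\to$ and $\land$.*

Three lemmas prepare the proof. The first finds a property of a finite model that hypotheses of low level cannot detect. The second shows that a base deriving a certain formula $\theta$ must single out this property by means of its own finitely many atoms. The third shows that, under suitable constraints, those atoms then exhaust the classes of an equivalence relation.

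### The ladder

Fix $\ell\ge3$. Put $d=\ell-2$ and $U=\{g,o,a,b_0,\dots,b_d\}$, and write $b$ for $b_d$.

The *ladder* $\mathbb L$ is the following Kripke model for the atoms in $U$. Its worlds are $\tau$ and $p_j,q_j$ for $0\le j\le d$. Its order is generated by
$$p_0<\tau,\qquad q_0<\tau,\qquad p_{j+1}<q_j,\qquad q_{j+1}<p_j,\qquad q_{j+1}<q_j.$$
The atom $g$ holds everywhere, $o$ nowhere, and $a$ just at $p_0$ and $\tau$. The atom $b_j$ holds just at $\tau$ and at the worlds of index less than $j$. Thus every member of $U$ except $o$ holds at the top world $\tau$, and every world except $p_d$ lies at or above $q_d$.

Define $E_0=a$ and $E_{j+1}=E_j\supset b_j$, and put $\gamma=E_{d+1}$. The level of $\gamma$ is $\ell-1$.

**Lemma 4.2** (Dichotomy). *The clause $\gamma$ fails at $p_d$ and nowhere else. If $D$ is a quantifier-free clause over $U$ of level at most $\ell-2$, then either $D$ or $D\cap\gamma\supset b$ is valid in $\mathbb L$.*

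*Proof.* We claim that, among the worlds of index at least $j$, $E_j$ holds just at $p_j$. This is so for $j=0$. If it is so for $j$, then $E_{j+1}$ fails exactly at or below $p_j$: at $p_j$, at $q_{j+1}$, and at all worlds of index at least $j+2$. This gives the claim for $j+1$, and at $j=d$ it gives the first assertion.

Next we show, by induction on $k$, that for $j>k$ the worlds $p_j$ and $q_j$ agree on quantifier-free clauses of level at most $k$. The case $k=0$ is clear. A clause of level at most $k+1$ is equivalent to a conjunction of atoms and clauses $H\supset A$ with $\operatorname{lev}H\le k$. Call a world where $H$ holds and $A$ fails a *witness*.

(a) Let $j>k$, and suppose that $H\supset A$ fails at $p_j$. A witness strictly above $p_j$ is also above $q_j$. If $p_j$ is itself a witness, so is $q_j$. Hence the clause fails at $q_j$.

(b) Let $j>k+1$, and suppose that it fails at $q_j$. A witness $q_j$ can be replaced by $p_j$, and a witness $p_{j-1}$ by $q_{j-1}$. Any other witness above $q_j$ is above $p_j$. Hence the clause fails at $p_j$.

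This completes the induction. By (a), with $k=d-1$ and $j=d$, if $D$ holds at $q_d$ then it holds at $p_d$, and so everywhere. If $D$ fails at $q_d$, then $D\cap\gamma$ fails at both worlds where $b$ fails. ∎

### A formula that expresses finiteness

Write $X\approx Y$ for the test $g\supset(X\equiv Y)$. The program $\mathrm{Fin}$ consists of the following clauses.

- **(F1)** $g\supset F$, for each quantifier-free $F$ over $U$ of level at most $\ell$ that is valid in $\mathbb L$.
- **(F2)** $g\supset\mathrm{Dom}_U$.
- **(F3)** The constraint $\ \Rightarrow(X\approx t)_{t\in U},\ (Y\approx t)_{t\in U},\ X\approx Y,\ g\cap X\cap Y\supset o$.
- **(F4)** For each $s\in U\setminus\{o\}$, the constraint $\big(g\cap(X\equiv s)\supset\gamma\big)\Rightarrow(X\approx t)_{t\in U}$.

The normal form used in Lemma 4.2 shows that there are finitely many $F$ in (F1) up to provable equivalence, and we keep one of each. The premiss of (F4) has level $\max(2,\ell-1)=\ell-1$. Hence $\mathrm{Fin}\in\mathsf L_\ell$. Finally, put
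$$N:=g\cap\gamma\supset b,\qquad\theta:=N\supset r.$$
These have levels $\ell$ and $\ell+1$.

For a finite set $V\supseteq U$ of atoms, a *colouring* of $V$ is a map $\sigma:V\to U$ that fixes $U$ pointwise. It is described by the test
$$K_\sigma:=g\cap\bigcap_{A\in V}(A\equiv\sigma A).$$

**Lemma 4.3** (Isolation). *Let $\mathcal C\in\mathsf L_\ell$ be consistent, with $\mathrm{Fin}\subseteq\mathcal C$ and $\mathcal C\vdash\theta$. Then the set $V$ of atoms of $\mathcal C$ has a colouring $\sigma$ such that*
$$\mathcal C\vdash K_\sigma\supset\gamma\qquad\text{and}\qquad\mathcal C\nvdash K_\sigma\supset b.$$

*Proof.* We first find a program $\Delta$ of level at most $\ell-2$ such that
$$\mathcal C,\Delta\vdash g\cap\gamma\qquad\text{and}\qquad\mathcal C,\Delta\nvdash b.\tag{1}$$
Suppose that there is none. We show by induction on derivations that $\mathcal C,\Delta,N\vdash G$ implies $\mathcal C,\Delta\vdash G$, whenever $\operatorname{lev}\Delta\le\ell-2$ and $\operatorname{lev}G\le\ell-1$.

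The two bounds pass from the conclusion of a rule to its premisses. Indeed, Backchain uses a clause of level at most $\ell$, whose body has level at most $\ell-1$. Augment adds the antecedent of the goal, which has level at most $\ell-2$. Since $[\{N\}]=\{N\}$, the only step that cannot simply be repeated without $N$ is Backchain on $N$. There the induction hypothesis gives $\mathcal C,\Delta\vdash g\cap\gamma$, and the supposition gives $\mathcal C,\Delta\vdash b$, as required.

But $\mathcal C,N\vdash r$, since $\mathcal C\vdash\theta$. So $\mathcal C\vdash r$, a contradiction.

Now take $\Delta$ as in (1). We may assume that $g\in\Delta$. Let $D$ be the conjunction of $\Delta$, and let $V'$ be the set of atoms of $\mathcal C$ and $D$. By (F2) and Lemma 2.4(1), applied to one atom at a time, $V'$ has a colouring $\sigma'$ with $\mathcal C,D,K_{\sigma'}\nvdash b$.

In the presence of $\mathcal C$ and $K_{\sigma'}$, replacement and Lemma 2.4(2) make $D$ equivalent to $D':=(D\sigma')^U$. This is a quantifier-free clause over $U$ of level at most $\ell-2$, and
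$$\mathcal C,K_{\sigma'},D'\vdash\gamma,\qquad\mathcal C,K_{\sigma'},D'\nvdash b.$$
In view of (F1), $D'\cap\gamma\supset b$ cannot be valid in $\mathbb L$. So $D'$ is valid, by Lemma 4.2, and (F1) gives $\mathcal C,K_{\sigma'}\vdash\gamma$.

Let $\sigma$ be the restriction of $\sigma'$ to $V$. Rename each $A\in V'\setminus V$ to $\sigma'A$. This fixes $\mathcal C$ and $\gamma$, and turns $K_{\sigma'}$ into an equivalent of $K_\sigma$. Hence $\mathcal C,K_\sigma\vdash\gamma$. Also $\mathcal C,K_\sigma\nvdash b$, because $K_{\sigma'}$ derives $K_\sigma$. ∎

In a completion $\Theta$, the relation "$A\approx B$ belongs to $\Theta$" is an equivalence relation on $\mathrm{At}$. We denote it by $\approx$ too.

**Lemma 4.4** (Finiteness). *Let $\mathcal C$ be as in Lemma 4.3. There is a consistent program $\mathcal C'\supseteq\mathcal C$ such that $\approx$ has finitely many classes in every completion of $\mathcal C'$.*

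*Proof.* Let $V$ be the set of atoms of $\mathcal C$. Form $\mathcal C'$ by adding a maximal set of clauses $K_\sigma\supset b$, for colourings $\sigma$ of $V$, subject to consistency. Then $\mathcal C'$ lies in $\mathsf L_\ell$ and has the same atoms. Apply Lemma 4.3 to $\mathcal C'$ to obtain $\sigma$. By maximality, $K_\sigma\supset b$ is inconsistent with $\mathcal C'$. So in any completion $\Theta$ of $\mathcal C'$,
$$K_\sigma\supset\gamma\in\Theta\qquad\text{and}\qquad K_\sigma\supset b\notin\Theta.$$
As $\ell-2\ge1$, Lemma 4.2 and (F1) now give:

$(\dagger)$ If $F$ is a test over $U$ and $K_\sigma\supset F\in\Theta$, then $F$ is valid in $\mathbb L$, and hence $g\supset F\in\Theta$.

Call an atom *plain* if it is $\approx$-equivalent to a member of $U$, and *marked* otherwise. Suppose that $\approx$ has infinitely many classes. Choose a marked atom $c$ and an element $s\in U\setminus\{o\}$ as follows.

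- (I) If some marked $c\in V$ has $\sigma c\ne o$, take that $c$, and put $s=\sigma c$.
- (II) Otherwise take $c$ inequivalent to every member of $V$, and put $s=g$.

We claim that, for every $A\in V$,
$$g\cap(c\equiv s)\supset(A\equiv\sigma A)\ \in\ \Theta.\tag{2}$$

**Case $A$ plain.** Let $A\approx t$ with $t\in U$. Then $K_\sigma\supset(t\equiv\sigma A)\in\Theta$. So $t\approx\sigma A$ by $(\dagger)$, and $A\approx\sigma A$.

**Case $A\approx c$.** We are in alternative (I). Then $K_\sigma\supset(s\equiv\sigma A)\in\Theta$. So $s\approx\sigma A$ by $(\dagger)$, and (2) follows.

**Case $A$ marked, $A\not\approx c$.** By (F3), $g\cap A\cap c\supset o\in\Theta$. We show that $\sigma A=o$. In alternative (II) this holds by assumption. In alternative (I), $(\dagger)$ shows that $\sigma A\cap s\supset o$ is valid in $\mathbb L$, and evaluation at $\tau$ gives $\sigma A=o$.

Now reason in $\Theta$ under the hypotheses $g$ and $c\equiv s$. From $A$ we obtain $s\supset o$, and hence $o$, since $(s\supset o)\supset o$ is valid in $\mathbb L$. Conversely, $o$ yields every $t\in U$ by (F1), and hence yields $A$ by (F2) and Lemma 2.4(1). Thus (2) holds.

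By (2), $g\cap(c\equiv s)\supset K_\sigma$ belongs to $\Theta$, and therefore so does $g\cap(c\equiv s)\supset\gamma$. By (F4), $c$ is plain. This contradicts its choice. ∎

### Proof of the main theorem

**Upper bound.** By recursion on $\varphi$ of level at most $\ell+2$, we compute a $\Pi^0_2$ definition of $\{\mathcal B:\ \Vdash^\ell_{\mathcal B}\varphi\}$. Atoms, $\bot$ and $\land$ are immediate. In the clauses for $\to$ and $\lor$, the hypotheses on $\mathcal C$ concern formulae of level at most $\ell+1$, so they are $\Sigma^0_1$ by Proposition 3.3. The conclusion is $\Pi^0_2$, and the universal quantifiers range over finite objects. The resulting condition is $\Pi^0_2$.

**The base.** Choose $M$ so that, for $n\ge1$, it halts on $0^e1^n$ iff the $e$-th partial recursive function is defined at $n-1$. Let $\mathcal P_\ell$ consist of $\mathrm{Fin}$, $\mathrm{Grid}_M$, the two clauses
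$$\forall X\,\big(\mathrm{Col}(X)\cap\forall Y(\mathrm{Eq}(X,Y)\supset r)\supset r\big),\qquad\forall Y\,\big(\mathrm{Row}(Y)\cap\forall X(\mathrm{Sc}(X,Y)\supset r)\supset r\big),\tag{3}$$
and constraints imposing the following conditions.

- **(B1)** $\mathrm{Sc}(X,Y)$ implies $\mathrm{Gt}(X,Y)$. If $\mathrm{Gt}(X,Y)$ and the column $X'$ follows $X$, then $\mathrm{Gt}(X',Y)$.
- **(B2)** If $\mathrm{Eq}(X,Y)$, $\mathrm{Gt}(X',Y)$ and $X\approx X'$, then $\mathrm{Sym}_\square(X',v_0)$.

Everything outside $\mathrm{Fin}$ has level at most three. Given $e$, let $w={\triangleright}{\star}0^e1$ and
$$\varphi_e:=(\mathrm{In}_w\land\theta)\to r,$$
which has level $\ell+2$. By Proposition 3.3, $\varphi_e$ is unsupported in $\mathcal P_\ell$ iff
$$\text{some consistent }\mathcal C\in\mathsf L_\ell\text{ includes }\mathcal P_\ell\text{ and derives }\mathrm{In}_w\text{ and }\theta.\tag{4}$$
We show that (4) holds iff $M$ fails to halt on $0^e1^n$ for some $n\ge1$. Then $\varphi_e$ is supported iff the $e$-th function is total, which is a $\Pi^0_2$-complete condition.

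**($\Rightarrow$)** Take $\mathcal C$ as in (4), and then $\mathcal C'$ from Lemma 4.4. If a consistent program contains (3) and derives $\mathrm{Col}(x)$, it stays consistent on adding $\mathrm{Eq}(x,y)$ for a fresh $y$. Otherwise Generic would give $\forall Y(\mathrm{Eq}(x,Y)\supset r)$, and (3) would give $r$. The same holds for $\mathrm{Row}(y)$ and $\mathrm{Sc}(x,y)$ with $x$ fresh. Alternating these steps and completing the union, we obtain a completion of $\mathcal C'$ that contains a chain.

Since $\approx$ has finitely many classes, $x_i\approx x_j$ for some $i<j$. Condition (B1) gives $\mathrm{Gt}(x_j,y_i)$, and (B2) gives $\langle x_j,y_0\rangle=\square$. By (M4), row $0$ of the array is therefore ${\triangleright}{\star}0^e1^n\square\square\cdots$ for some $n\ge1$. The array is the diagram of $M$ on $0^e1^n$, and it has no halting symbol.

**($\Leftarrow$)** Let $\pi$ be a non-halting diagram on $0^e1^n$, and let $m$ be the last non-blank position in its row $0$. Apply Lemma 2.5 with $I=\mathbb N$ and
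$$\mathrm{Eq}=\{(i,i)\},\quad\mathrm{Sc}=\{(i+1,i)\},\quad\mathrm{Gt}=\{(i,j):i>j\},\quad\mathrm{Sym}_\alpha=\pi^{-1}(\alpha).$$
Above the root add disjoint copies $\mathbb L_{i,s}$ of the ladder, for $i\le m$ and $s\in U\setminus\{o\}$. Add also one copy $\mathbb L^-$ of the ladder without $p_d$. On each copy the atoms of $U$ hold as in $\mathbb L$, and $r$ holds everywhere. On $\mathbb L_{i,s}$ the atom $u_i$ holds exactly where $s$ does. No other atom holds anywhere in the copies.

The result is a pointed model, which satisfies $\mathrm{Grid}_M$, $\mathrm{In}_w$, (3) and (B1) by construction. We check the remaining clauses.

- The atom $g$ holds only on the copies, and on each copy every atom agrees with a member of $U$. This gives (F1) and (F2).
- At the root, every atom other than $u_0,\dots,u_m$ is plain. No two of $u_0,\dots,u_m$ hold together in a copy. This gives (F3).
- For $i\le m$, the clause $g\cap(u_i\equiv s)\supset\gamma$ fails at the world $p_d$ of $\mathbb L_{i,s}$. This gives (F4).
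- If $i<j$ and $i\le m$, then $\mathbb L_{i,g}$ refutes $u_i\approx u_j$. So the hypotheses of (B2) hold only when $X'=u_j$ with $j>m$, and that position is blank.

Put $K:=g\cap\bigcap_{i\le m}(u_i\supset o)$. Since $u_i$ holds at the top of $\mathbb L_{i,s}$, the clause $K$ holds exactly on $\mathbb L^-$. There $\gamma$ holds everywhere, while $b$ fails at $q_d$. The model therefore satisfies
$$\mathcal C:=\mathcal P_\ell\cup\{\mathrm{In}_w,\ K\supset\gamma,\ (K\supset b)\supset r\}.$$
So $\mathcal C$ is consistent, and it lies in $\mathsf L_\ell$. From $N$ and $K\supset\gamma$ we derive $K\supset b$, and then $r$. Thus $\mathcal C\vdash\theta$, and (4) holds. ∎

## 5. Schematic Bases

Over $\mathsf S$, support has an exact description for all formulae.

**Theorem 5.1.** *For $\mathcal B\in\mathsf S$ and any formula $\varphi$, we have $\Vdash^{\mathsf S}_{\mathcal B}\varphi$ iff $\mathcal B^T\vdash[\![\varphi]\!]^T$ for every finite non-empty $T$ containing the atoms of $\mathcal B$ and $\varphi$. In particular, $\Vdash^{\mathsf S}$ is $\Pi^0_1$.*

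*Proof.* The program $\mathcal B\cup\{\mathrm{Dom}_T\}$ is a base. For $T$ as stated, it supports $\varphi$ iff $\mathcal B^T\vdash[\![\varphi]\!]^T$, by Proposition 3.3(2) and Lemma 2.4(3). The direction from left to right follows by monotonicity.

For the converse, we show by induction on $\varphi$ that if $\mathcal B$ does not support $\varphi$, then neither does $\mathcal B\cup\{\mathrm{Dom}_T\}$ for any finite $T$ including a suitable finite set.

**Case $\varphi=A$.** Let $T$ contain $A$ and the atoms of $\mathcal B$. If $\mathcal B,\mathrm{Dom}_T\vdash A$, then $\mathcal B^T\vdash A$. Since $\mathcal B$ consists of schemas, it derives every member of $\mathcal B^T$. Hence $\mathcal B\vdash A$.

**Cases $\bot$ and $\land$.** Apply the atomic case to an unsupported atom, or the induction hypothesis to an unsupported conjunct.

**Cases $\to$ and $\lor$.** Some $\mathcal C\supseteq\mathcal B$ supports the hypotheses of the semantic clause and not its conclusion, which is a proper subformula or an atom. For large $T$, the base $\mathcal C\cup\{\mathrm{Dom}_T\}$ still fails to support the conclusion. It supports the hypotheses by monotonicity, and it extends $\mathcal B\cup\{\mathrm{Dom}_T\}$.

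Finally, each query $\mathcal B^T\vdash[\![\varphi]\!]^T$ is decidable. ∎

The example and the lower bound both use the following rule, which is derived by discharging the $F_t$ one at a time:

$(\ddagger)$ For finite $T$, from $\big(\bigcap_{t\in T}F_t\big)\supset A$ and all the clauses $(F_t\supset A)\supset A$, infer $A$.

**Example 5.2** (Peirce's law). Let $\mathcal B$ be the base of the introduction, and let $a\in T$. The clause $[\![\neg\neg a]\!]^T$ derives $\big(\bigcap_{t\in T}(a\supset t)\big)\supset a$, and $\mathcal B^T$ derives each $((a\supset t)\supset a)\supset a$. By $(\ddagger)$ and Theorem 5.1, $\Vdash^{\mathsf S}_{\mathcal B}\neg\neg a\to a$.

To see that the search fails, take worlds $n$ and $n'$ for $n\in\mathbb N$, with the order generated by $n<n+1$ and $n<n'$. Let $a$ hold just at the primed worlds. List the other atoms as $c_0,c_1,\dots$, and let $c_k$ fail just at and below $k'$.

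The instance of Peirce's law at $A,B$ holds if every world refuting $A$ lies at or below one that refutes $A$ and satisfies $A\supset B$. For $A=c_k$, the world $k'$ serves. For $A=a$, any sufficiently large unprimed world serves. So the model satisfies $\mathcal B$. Every world lies at or below a primed one, where $a$ holds and $\forall X\,X$ fails. Hence $[\![\neg\neg a]\!]$ holds at $0$, although $a$ does not.

**Theorem 5.3.** *There is a base $\mathcal Q\in\mathsf S$ such that $\{\varphi:\ \Vdash^{\mathsf S}_{\mathcal Q}\varphi\}$ is $\Pi^0_1$-complete.*

*Proof.* The upper bound is Theorem 5.1. For hardness, choose a machine $M$ without halting states that, on input $0^e$, simulates the $e$-th machine while counting its steps. If the simulation ends, $M$ stays for ever in one configuration. Otherwise it never repeats a configuration.

The clauses (3) are not schemas, so we let a disjunction in the formula do their work. Take new atoms $f,h,a_1,a_2$, and put
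$$F(Y):=f\cap(a_1\supset Y)\cap(a_2\supset Y)\supset Y,\qquad H(X,Y):=h\cap X\cap(F(Y)\supset f)\supset f,$$
$$\eta:=\big(h\land(f\to(a_1\lor a_2))\big)\to f.$$
Then $[\![\eta]\!]$ is equivalent to $h\cap(\forall Y\,F(Y))\supset f$. Let $\mathcal Q$ consist of $\mathrm{Grid}_M$ and the following constraints, all of which are schemas:

- **(S1)** $\mathrm{Col}(X),\ h\cap X\supset f\Rightarrow\ $ and $\ \mathrm{Row}(X),\ h\cap X\supset f\Rightarrow\ $, both with empty right side;
- **(S2)** $\mathrm{Col}(X)\Rightarrow H(X,Y),\ \mathrm{Eq}(X,Y)$ and $\mathrm{Row}(X)\Rightarrow H(X,Y),\ \mathrm{Sc}(Y,X)$.

Given $e$, let $w={\triangleright}{\star}0^e\square$ and $\psi_e:=(\mathrm{In}_w\land\eta)\to r$. By Theorem 5.1 and Lemma 2.4(3), $\psi_e$ is unsupported in $\mathcal Q$ iff
$$\mathcal Q\cup\{\mathrm{In}_w,\ [\![\eta]\!],\ \mathrm{Dom}_T\}\tag{5}$$
is consistent for some finite $T$ containing the atoms of $\mathcal Q$ and $\psi_e$. We show that this happens iff the $e$-th machine halts.

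**($\Rightarrow$)** Let $\Theta$ be a completion of (5). By Lemma 2.4(2), it contains $h\cap\big(\bigcap_{t\in T}F(t)\big)\supset f$. Let $x$ be a column or a row in $\Theta$. If $H(x,t)\in\Theta$ for every $t\in T$, then $(\ddagger)$ gives $h\cap x\supset f\in\Theta$, contrary to (S1).

By (S2), therefore, some $t\in T$ has $\mathrm{Eq}(x,t)\in\Theta$ if $x$ is a column, and $\mathrm{Sc}(t,x)\in\Theta$ if $x$ is a row. So $\Theta$ has a chain lying within $T$. By (M4), its array is the diagram of $M$ on $0^e$. As $T$ is finite, two rows of the array coincide, and $M$ repeats a configuration. Hence the simulation ends.

**($\Leftarrow$)** The run of $M$ becomes stationary. So its diagram satisfies $\pi(i,j)=\pi(\min(i,n),\min(j,n))$ for some $n\ge|w|$. Apply Lemma 2.5 with $I=\{0,\dots,n\}$, with $\mathrm{Eq}$ the identity, $\mathrm{Gt}$ empty, $\mathrm{Sym}_\alpha$ read from $\pi$, and
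$$\mathrm{Sc}=\{(\min(i+1,n),i):i\in I\}.$$
This satisfies $\mathrm{Grid}_M$ and $\mathrm{In}_w$.

For $i\in I$, put $u_i^+=v_i$ and $v_i^+=u_{\min(i+1,n)}$. For each $x$ among these $u_i$ and $v_i$, add four worlds above the root:

- a world $\omega_x$, at which just $r$, $h$ and $x$ hold;
- above it, a world at which $f$ holds in addition;
- above that, two maximal worlds, one adding $a_1$ and $x^+$, the other adding $a_2$ and $x^+$.

Among these four, only the second can satisfy the antecedent of $F(A)$ and refute $A$, and it does so exactly when $A=x^+$. Thus $F(A)$ fails at $\omega_x$ iff $A=x^+$.

The worlds $\omega_x$ are the only ones at which $h$ holds and $f$ fails. It follows that $[\![\eta]\!]$ holds at the root, that $h\cap x\supset f$ fails there, and that $H(x,A)$ fails there only for $A=x^+$. This gives (S1) and (S2).

Only finitely many atoms hold anywhere in the model, and all the others agree with $o$. So $\mathrm{Dom}_T$ holds for a sufficiently large finite $T$, and (5) is consistent. ∎

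## 6. Discussion

We close with three observations.

The first concerns what makes support a search. Any computable encoding into a calculus with finite, checkable derivations defines a recursively enumerable relation. Theorems 4.1 and 5.3 exclude all such characterisations over $\mathsf L_\ell$ for $\ell\ge3$, and over $\mathsf S$, even those tailored to the single base $\mathcal P_\ell$ or $\mathcal Q$. Over $\mathsf L_\ell$ they exclude a search for counterexamples as well. Yet every base in these classes is finite, and fresh atoms are always available. The correspondence of [4] rests on something further: every encoded formula may itself be added to a base.

The second concerns potential infinity. An open-ended supply of atoms can be understood as permission to introduce a fresh atom during a derivation. It can also be understood as a demand that the derivation succeed however many atoms have so far been introduced. Generic embodies the former reading, and Theorem 5.1 shows that schematic bases lead to the latter. Success on the first reading implies success on the second, by Lemma 2.4(3). Example 5.2 shows that the converse fails.

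The third concerns the limits of the results. Case analysis on atoms is a rule of level three, and our construction says nothing about $\mathsf L_\ell$ for $\ell\le2$. Nor have we determined the complexity of $\Vdash^\ell$ beyond level $\ell+2$. Since the semantic clauses quantify only over finite objects, the full relation reduces to true first-order arithmetic. We do not know whether it attains that bound.
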